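\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}_L}
\newcommand{\CH}{\mathcal{H}_M}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cvp}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\cvd}{\longrightarrow_d}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf\large The adaptive BerHu penalty and its oracle properties:\\ a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The BerHu penalty is linear on small coefficients and quadratic on large ones,
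and a concomitant scale locates the transition. Lambert-Lacroix and Zwald showed
that its adaptive version, added to Huber's criterion, has the oracle
properties. Their argument rests on epi-convergence in distribution. We give a
short and self-contained proof. Once its scale is minimized out, the penalty is
a norm, and the triangle inequality replaces the computation of an epi-limit.
The scale is recovered at the end from an explicit formula. The proof needs
fewer conditions on the regularization parameter and gives a faster rate for the
scale of the penalty.

\section{Introduction}

A regression method is often asked both to resist gross errors in the response
and to discard the covariates that have no effect. Huber's criterion with
concomitant scale \cite{Hub81} meets the first demand through a convex problem,
whose solution is asymptotically normal in fixed design \cite{Sil85}. The second
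demand is usually met by a penalty such as the lasso \cite{Tib96}. Following
\cite{Fan01}, a penalized estimator has the oracle properties if it finds the
true support with probability tending to one and has the same limit law as if
this support were known.

In \cite{Zou06}, the author obtains these properties for least squares by giving
data-dependent weights to the lasso. In \cite{LZ11}, the authors do the same for
Huber's criterion. In \cite{Owe07}, the author proposes the BerHu penalty, which
carries a scale $\tau$ of its own. Lambert-Lacroix and Zwald \cite{LZ12} make
this penalty adaptive. They bound its grouping effect directly from the first
order conditions, and their main result, Theorem~2 of \cite{LZ12}, establishes
the oracle properties.\footnote{A journal version appeared as \cite{LZ16}. We
have not consulted its full text, and all comparisons are with \cite{LZ12}.}

The proof in \cite{LZ12} rescales all the parameters, $\tau$ included, and finds
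the epi-limit in distribution of the criterion. This takes a second order
expansion of the penalty, a separate study of the coefficients lying at the
transition point, estimates of distances between epigraphs, and sum rules for
epi-limits. The limit of the loss and a bound on its score are imported from
\cite{LZ11}. We know of no other argument for this theorem, and general results
do not apply as they stand. The basic corollary of \cite{HP93} requires a finite,
nondegenerate quadratic limit. The theory of \cite{HWB25} concerns identically
distributed observations, a fixed penalty and a nonsingular Hessian. Here the
design is deterministic and may be asymptotically singular, and some of the
random weights diverge.

In this paper we eliminate $\tau$ before doing any asymptotics. The resulting
penalty is a norm. At the scale $n^{-1/2}$, it is almost flat along the true
model and very steep across it. One inequality expresses both facts, so the
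penalty never has to be expanded. For the loss, a single linearization of the
gradient is enough, and we prove it by dominated convergence. Apart from
elementary probability, the only result used without proof is Lindeberg's central
limit theorem.

Several ingredients are borrowed. The order of the argument (rate, zeros, score
equation) is that of \cite{Fan01}. Localization by convexity is as in
\cite{HP93}, and the comparison of an estimator with its projection on the model
is also used in \cite{HWB25}. The passage from a convex function to the
positively homogeneous function it generates is classical
\cite[Section~5]{Roc70}; see \cite{CM20} for concomitant scales viewed as
perspective functions. Inequality \eqref{eq:decomp} below is an instance of the
weak decomposability of \cite{vdG14}. Our contribution is to see that these
tools, with an explicit formula for $\tau$, give the whole theorem.

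Section~\ref{s:pen} defines the estimator and removes the scale from the penalty.
Section~\ref{s:oracle} states the theorem. The Appendix contains its proof,
followed by three technical lemmas.

\section{The BerHu penalty}\label{s:pen}

\subsection{The adaptive BerHu}

We observe
\[
y_i=\alpha^*+\x_i^T\beta^*+\sigma\epsilon_i,\qquad i=1,\dots,n.
\]
The dimension $p$ is fixed, the vectors $\x_i\in\R^p$ are deterministic with
$\sum_i\x_i=0$, $\sigma>0$, and the $\epsilon_i$ are independent copies of a
variable $\epsilon$. The support of $\beta^*$ is $\CA=\{1,\dots,p_0\}$. A set of
indices used as a subscript extracts the corresponding coordinates, and
$\|\cdot\|$ is the Euclidean norm or the associated operator norm.

For $L>0$, the BerHu function is
\[
\CB(z)=\begin{cases}|z|,&|z|\le L,\\ (z^2+L^2)/(2L),&|z|>L.\end{cases}
\]
It is convex and $\CB(z)\ge|z|$. Let $\gamma>0$ and let $\tilde\beta$ be any
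estimator such that $\sqrt n(\tilde\beta-\beta^*)=O_P(1)$. Put
$\hat w_j=|\tilde\beta_j|^{-\gamma}$ and
$\hat c=\sum_{j=1}^p|\tilde\beta_j|^{\gamma}$. The adaptive BerHu penalty is
\[
P(\beta,\tau)=\hat c\,\tau+\sum_{j=1}^p\hat w_j\,\tau\,\CB(\beta_j/\tau),
\qquad\tau>0,
\]
with $P(0,0)=0$ and $P(\beta,0)=+\infty$ for $\beta\ne0$. If $\tilde\beta_j=0$,
we take $\hat w_j=+\infty$ and $\infty\cdot0=0$.

\subsection{Robust estimation}

For $M>0$, Huber's function is $\CH(z)=z^2$ if $|z|\le M$ and $2M|z|-M^2$
otherwise. Let $\ell(r,s)=s+s\CH(r/s)$ for $s>0$. We extend $\ell$ by its limit
$2M|r|$ at $s=0$ and by $+\infty$ for $s<0$. The estimator
$(\hat\alpha,\hat\beta,\hat s,\hat\tau)$ is any minimizer, over
$\R\times\R^p\times\R_+\times\R_+$, of
\begin{equation}\label{eq:crit}
\CL(\alpha,\beta,s)+\lambda_nP(\beta,\tau),\qquad
\CL(\alpha,\beta,s)=\sum_{i=1}^n\ell(y_i-\alpha-\x_i^T\beta,s),
\end{equation}
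where $\lambda_n>0$. Every convex function $f$ satisfies
\begin{equation}\label{eq:persp}
(t+t')f\Big(\frac{z+z'}{t+t'}\Big)\le
t f\Big(\frac zt\Big)+t'f\Big(\frac{z'}{t'}\Big),\qquad t,t'>0.
\end{equation}
Thus $\ell$ is subadditive and positively homogeneous, and $\CL$ is convex.
With $\psi(z)=\CH'(z)/2=\max(-M,\min(z,M))$, we have for $s>0$
\begin{equation}\label{eq:grad}
\partial_r\ell(r,s)=2\psi(r/s),\qquad \partial_s\ell(r,s)=1-\psi(r/s)^2 .
\end{equation}

\subsection{Removing the scale from the penalty}

Define
\[
N(\beta)=\inf_{\tau>0}P(\beta,\tau).
\]
Allowing $\tau=0$ does not change this infimum. Since $\tau$ is absent from the
loss, $(\hat\alpha,\hat\beta,\hat s)$ minimizes $\CL+\lambda_nN$, and $\hat\tau$
minimizes $P(\hat\beta,\cdot)$. We shall treat these two problems one after the
other.

\section{Oracle Properties}\label{s:oracle}

Write $\X$ for the matrix with rows $\x_i^T$. We keep the labels of \cite{LZ12}
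for the assumptions. Those on the design are:
\begin{description}
\item[(D1)] $\max_{i\le n}\|\x_i\|/\sqrt n\to0$.
\item[(D2)] $\X^T\X/n\to V$, and the block $V_{1,1}$ of $V$ indexed by $\CA$ is
positive definite.
\end{description}

As in \cite{LZ12}, the target $s^*$ of $\hat s$ is the minimizer over $s>0$ of
\[
F(s)=\E\big[\ell(\sigma\epsilon,s)-2M|\sigma\epsilon|\big].
\]
We have subtracted $2M|\sigma\epsilon|$ to make the integrand bounded. This does
not move the minimizer when $\epsilon$ is integrable, and it keeps $F$ finite
otherwise. By \eqref{eq:grad} and dominated convergence,
\begin{equation}\label{eq:Fprime}
F'(s)=1-\E\big[\min(\sigma^2\epsilon^2/s^2,M^2)\big].
\end{equation}
Here as in \cite{LZ12}, the definition of $s^*$ presupposes that the minimizer
exists and is unique. This holds for instance if $M>1$ and $0$ belongs to the
support of $\epsilon$ without being an atom, since $F'$ then increases strictly
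from $1-M^2$ to $1$. The assumptions on the errors are:
\begin{description}
\item[(N0)] $\Pb[\,|\sigma\epsilon|=Ms^*]=0$.
\item[(N1)] $\epsilon$ and $-\epsilon$ have the same law.
\end{description}
With $\zeta=\sigma\epsilon/s^*$, put
\begin{gather*}
A_{s^*}=\frac{\Pb[\,|\zeta|\le M]}{s^*},\qquad
D_{s^*}=\frac{\E[\zeta^2\one_{|\zeta|\le M}]}{s^*},\qquad
m=\E[\CH'(\zeta)^2],\\
Z=1+\CH(\zeta)-\zeta\CH'(\zeta)=1-\psi(\zeta)^2 .
\end{gather*}
Finally, let $w_j^*=|\beta_j^*|^{-\gamma}$ for $j\in\CA$ and
$c^*=\sum_{j\in\CA}|\beta_j^*|^\gamma$. The target of $\hat\tau$ is
\[
\tau^*=\operatorname*{argmin}_{\tau>0}
\Big(c^*\tau+\sum_{j\in\CA}w_j^*\,\tau\,\CB(\beta_j^*/\tau)\Big).
\]
Lemma~\ref{l:tau} shows that it is well defined when $p_0>0$.

\begin{theorem}\label{th}
Assume $p_0>0$, {\bf(D1)}, {\bf(D2)}, {\bf(N0)}, {\bf(N1)}, and
\[
\lambda_n/\sqrt n\to0,\qquad \lambda_nn^{(\gamma-1)/2}\to\infty .
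\]
Then any minimizer of \eqref{eq:crit} has the following properties.
\begin{itemize}
\item Consistency in variable selection:
$\Pb\big[\{j:\hat\beta_j\ne0\}=\CA\big]\to1$.
\item Asymptotic normality:
$\sqrt n(\hat\alpha-\alpha^*,\hat\beta_\CA-\beta^*_\CA,\hat s-s^*)
\cvd\CN_{p_0+2}(0,\Sigma_0)$, where
\[
\Sigma_0=\diag\Big(\frac{m}{4A_{s^*}^2},\ \frac{m}{4A_{s^*}^2}V_{1,1}^{-1},\
\frac{\E[Z^2]}{4D_{s^*}^2}\Big).
\]
\item Rate for the scale of the penalty:
$\hat\tau-\tau^*=O_P(n^{-1/2}+n^{-\gamma/2})$.
\end{itemize}
If moreover $\lambda_n/n^\gamma\to0$, then
\begin{equation}\label{eq:joint}
\Big(\sqrt n(\hat\alpha-\alpha^*,\hat\beta_\CA-\beta^*_\CA,\hat s-s^*),\
\sqrt{\lambda_n}(\hat\tau-\tau^*)\Big)\cvd\CN_{p_0+3}\big(0,\diag(\Sigma_0,0)\big).
\end{equation}
\end{theorem}

Theorem~2 of \cite{LZ12} consists of the first item and \eqref{eq:joint}. Its
hypotheses contain ours, since $\lambda_n/n^{\gamma\wedge1/2}\to0$ is assumed
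there. They also include $\lambda_n\to\infty$, which we do not need, as well as
$M>1$ and the condition (N2) that $0$ belongs to the support of $\epsilon$. We do
not use these last two once $s^*$ is defined. No moment of $\epsilon$ is
required, and $V$ may be singular.

The proof also covers the least squares loss under {\bf(D1)} and {\bf(D2)}, for
centered errors of variance one. The coordinate $s$ is dropped and the loss is
exactly quadratic. Lemma~\ref{l:loss} then reduces to Lindeberg's theorem, with
$J=\diag(1,V)$ and $\Gamma=4\sigma^2J$. The rest is unchanged, and gives
$\Sigma_0=\sigma^2\diag(1,V_{1,1}^{-1})$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th}}

We work on the event that $\hat w_j<\infty$ for all $j\in\CA$, whose probability
tends to one. Let $\theta^*=(\alpha^*,\beta^*,s^*)$. For
$u=(u_0,u_{1:p},u_{p+1})\in\R^{p+2}$, put
\[
G_n(u)=\CL\Big(\theta^*+\frac u{\sqrt n}\Big)-\CL(\theta^*),\qquad
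\Pi_n(u)=\lambda_n\Big(N\Big(\beta^*+\frac{u_{1:p}}{\sqrt n}\Big)-N(\beta^*)\Big).
\]
The function $U_n=G_n+\Pi_n$ is convex (see Lemma~\ref{l:norm}), vanishes at $0$,
and is minimized at $\hat u=\sqrt n\big((\hat\alpha,\hat\beta,\hat s)-\theta^*\big)$.
Let $I=\{0\}\cup\CA\cup\{p+1\}$ and let $\CE$ be the space of vectors supported
on $I$. We write $u=\bar u+u^\perp$ with $\bar u\in\CE$ and $u^\perp$ orthogonal
to $\CE$.

We use one fact about the penalty and one about the loss. By Lemma~\ref{l:norm},
\begin{equation}\label{eq:P}
\Pi_n(u)-\Pi_n(v)\ \ge\ b_n\|u^\perp\|-a_n\|\bar u-v\|
\qquad(u\in\R^{p+2},\ v\in\CE),
\end{equation}
where
\[
a_n=\frac{\lambda_n}{\sqrt n}\Big(\frac{\hat c}L+\sum_{j\in\CA}\hat w_j\Big)\cvp0,
\qquad
b_n=\frac{\lambda_nn^{(\gamma-1)/2}}{(1+\sqrt n\|\tilde\beta-\beta^*\|)^\gamma}
\cvp\infty .
\]
Indeed $\lambda_n\hat w_j/\sqrt n\ge b_n$ for $j\notin\CA$, and the two limits
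follow from the assumptions on $\lambda_n$ and $\tilde\beta$. By
Lemma~\ref{l:loss}, for every $R>0$,
\begin{equation}\label{eq:L}
\sup_{\|u\|\le R}\|\nabla G_n(u)-W_n-2Ju\|\cvp0,\qquad
W_n:=\nabla G_n(0)\cvd\CN_{p+2}(0,\Gamma),
\end{equation}
where $J=\diag(A_{s^*},A_{s^*}V,D_{s^*})$ and $\Gamma=\diag(m,mV,\E[Z^2])$, and
the block $J_{I,I}$ is positive definite.

\medskip\noindent{\bf Step 1.} We show that $\hat u=O_P(1)$. Let $\kappa>0$ be
the smallest eigenvalue of $J_{I,I}$ and let $K=J-\kappa\,\mathrm{Id}$. Since
$\bar u^TK\bar u\ge0$,
\[
u^TJu-\kappa\|u\|^2=\bar u^TK\bar u+(u+\bar u)^TKu^\perp
\ge-2\|K\|\,\|u\|\,\|u^\perp\| .
\]
Fix $R>0$. Integrating \eqref{eq:L} along rays gives
$G_n(u)=W_n^Tu+u^TJu+o_P(1)$, uniformly on the sphere $\|u\|=R$. Adding
\eqref{eq:P} with $v=0$, we get, uniformly on this sphere,
\[
U_n(u)\ge\kappa R^2-R\|W_n\|+(b_n-2R\|K\|)\,\|u^\perp\|-o_P(1).
\]
The coefficient of $\|u^\perp\|$ is positive with probability tending to one. On
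the other hand, if $\|\hat u\|\ge R$, convexity gives
$U_n(R\hat u/\|\hat u\|)\le0$. Hence
\[
\limsup_n\Pb[\,\|\hat u\|\ge R]\le\limsup_n\Pb[\,\|W_n\|\ge\kappa R/2].
\]
The right side tends to $0$ as $R\to\infty$, because $W_n=O_P(1)$. Thus
$\hat u=O_P(1)$, and consequently \eqref{eq:L} remains true with $R=\|\hat u\|$.

\medskip\noindent{\bf Step 2.} We identify the support. By \eqref{eq:L},
$\nabla G_n=O_P(1)$ uniformly on the ball $\|u\|\le\|\hat u\|$. This ball
contains the projection $v$ of $\hat u$ on $\CE$. The mean value theorem and
\eqref{eq:P} give
\[
0\ge U_n(\hat u)-U_n(v)\ge\big(b_n-O_P(1)\big)\|\hat u^\perp\| .
\]
So, with probability tending to one, $\hat u^\perp=0$, that is, $\hat\beta_j=0$
for all $j\notin\CA$. For $j\in\CA$, Step~1 gives $\hat\beta_j\cvp\beta_j^*\ne0$.
This proves the first item.

\medskip\noindent{\bf Step 3.} We find the limit law. By \eqref{eq:P}, $\Pi_n$ is
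$a_n$-Lipschitz on $\CE$. On the event $\hat u\in\CE$, every unit vector
$v\in\CE$ and every $t>0$ therefore satisfy
\[
0\le U_n(\hat u+tv)-U_n(\hat u)\le G_n(\hat u+tv)-G_n(\hat u)+a_nt .
\]
Dividing by $t$ and letting $t\to0$, we obtain
$\|(\nabla G_n(\hat u))_I\|\le a_n$. With \eqref{eq:L} and Step~2, this yields
$(W_n)_I+2J_{I,I}\hat u_I=o_P(1)$. Hence $\hat u_I$ converges in law to a
centered normal vector with covariance
$\frac14J_{I,I}^{-1}\Gamma_{I,I}J_{I,I}^{-1}=\Sigma_0$. This is the second item.

\medskip\noindent{\bf Step 4.} We return to $\tau$. When $\hat\beta$ has support
$\CA$, we have $P(\hat\beta,0)=+\infty$, and Lemma~\ref{l:tau} gives
\[
\hat\tau=\Phi(\hat\beta_\CA,\hat w_\CA,\hat c),\qquad
\tau^*=\Phi(\beta^*_\CA,w^*_\CA,c^*),
\]
for a fixed locally Lipschitz function $\Phi$. Both $\hat\beta_\CA-\beta_\CA^*$
and $\hat w_\CA-w_\CA^*$ are $O_P(n^{-1/2})$, while
\[
\hat c-c^*=\sum_{j\in\CA}\big(|\tilde\beta_j|^\gamma-|\beta_j^*|^\gamma\big)
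+\sum_{j\notin\CA}|\tilde\beta_j|^\gamma=O_P(n^{-1/2}+n^{-\gamma/2}).
\]
The third item follows. If $\lambda_n/n^\gamma\to0$, it implies
$\sqrt{\lambda_n}(\hat\tau-\tau^*)\cvp0$, and Slutsky's lemma gives
\eqref{eq:joint}. \hfill$\blacksquare$

\subsection{Technical lemmas}

\subsubsection{The penalty without its scale}

\begin{lemma}\label{l:norm}
The function $N$ is convex. If $\hat w_j<\infty$ for all $j\in\CA$, then for
every $\beta\in\R^p$ and every $\eta\in\R^p$ vanishing outside $\CA$,
\[
N(\beta)-N(\eta)\ge\sum_{j\notin\CA}\hat w_j|\beta_j|
-\Big(\frac{\hat c}L+\sum_{j\in\CA}\hat w_j\Big)\|\beta_\CA-\eta_\CA\| .
\]
\end{lemma}

\noindent{\bf Proof.} By \eqref{eq:persp},
$P(\beta+\beta',\tau+\tau')\le P(\beta,\tau)+P(\beta',\tau')$, and $P$ is
positively homogeneous. Taking infima, $N$ is subadditive and positively
homogeneous, hence convex.

Let $\bar\beta$ agree with $\beta$ on $\CA$ and vanish elsewhere. Since
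$\tau\CB(\beta_j/\tau)\ge|\beta_j|$ and $\CB(0)=0$,
\begin{equation}\label{eq:decomp}
N(\beta)\ge N(\bar\beta)+\sum_{j\notin\CA}\hat w_j|\beta_j| .
\end{equation}
If $d=\eta-\bar\beta$ is zero, we are done. Otherwise the choice $\tau=\|d\|/L$
puts every $d_j/\tau$ in $[-L,L]$, so that
\[
N(\eta)-N(\bar\beta)\le N(d)\le P(d,\|d\|/L)
=\frac{\hat c}L\|d\|+\sum_{j\in\CA}\hat w_j|d_j| .
\]
Bound $|d_j|$ by $\|d\|$ and combine with \eqref{eq:decomp}.
\hfill$\blacksquare$

\subsubsection{A formula for the scale}

For equal weights, \cite[Section~2.1]{LZ12} expresses the optimal scale through
an implicitly defined set of large coefficients. Taking a maximum over all sets
avoids having to identify that set, so the case $|\beta_j^*|=L\tau^*$ needs no
special care.

\begin{lemma}\label{l:tau}
Let $p_0>0$, $c>0$, and $0<w_j<\infty$, $\beta_j\ne0$ for $j\in\CA$. The unique
minimizer over $\tau>0$ of $f(\tau)=c\tau+\sum_{j\in\CA}w_j\tau\CB(\beta_j/\tau)$
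is
\[
\Phi(\beta_\CA,w_\CA,c)=\max_{\emptyset\ne S\subseteq\CA}
\left(\frac{\sum_{j\in S}w_j\beta_j^2}{2Lc+L^2\sum_{j\in S}w_j}\right)^{1/2},
\]
and $\Phi$ is locally Lipschitz on this set of parameters.
\end{lemma}

\noindent{\bf Proof.} For $z\ne0$ we have $\CB(z)-z\CB'(z)=-(z^2-L^2)_+/(2L)$. A
sum of positive parts is the largest of the sums over subsets. Therefore
\begin{align*}
2L\tau^2f'(\tau)&=2Lc\tau^2-\sum_{j\in\CA}w_j(\beta_j^2-L^2\tau^2)_+\\
&=\min_{S\subseteq\CA}\Big\{\Big(2Lc+L^2\sum_{j\in S}w_j\Big)\tau^2
-\sum_{j\in S}w_j\beta_j^2\Big\}.
\end{align*}
This is negative for $0<\tau<\Phi$ and positive for $\tau>\Phi$. Finally, $\Phi$
is a maximum of finitely many smooth functions. \hfill$\blacksquare$

\subsubsection{The gradient of the loss}

\begin{lemma}\label{l:loss}
Under {\bf(D1)}, {\bf(D2)}, {\bf(N0)} and {\bf(N1)}, the matrix $J_{I,I}$ is
positive definite and \eqref{eq:L} holds.
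\end{lemma}

\noindent{\bf Proof.} By \eqref{eq:Fprime}, $\E[Z]=F'(s^*)=0$. If $D_{s^*}$ were
zero, $|\sigma\epsilon|$ would almost surely avoid $(0,Ms^*]$. Then $F'$ would be
constant, hence zero, on $(0,s^*]$, against the uniqueness of $s^*$. So
$D_{s^*}>0$, which forces $A_{s^*}>0$, and $J_{I,I}$ is positive definite by
{\bf(D2)}.

Let $T_i$ be the $2\times(p+2)$ matrix defined by
$T_iu=(u_0+\x_i^Tu_{1:p},\,u_{p+1})^T/\sqrt n$. Since
$\|T_i\|^2=(1+\|\x_i\|^2)/n$ and $\sum_i\x_i=0$, the design assumptions give
$\max_i\|T_i\|\to0$, $\sum_i\|T_i\|^2=O(1)$ and, for all real $d_1,d_2$,
\begin{equation}\label{eq:T}
\sum_iT_i^T\diag(d_1,d_2)\,T_i\to\diag(d_1,d_1V,d_2).
\end{equation}
For $e\in\R$ and $h\in\R^2$ with $\|h\|\le s^*/2$, let $g(e,h)$ be the gradient
in $h$ of $\ell(e-h_1,s^*+h_2)$. For $\|u\|\le R$ and $n$ large,
\[
\nabla G_n(u)=\sum_iT_i^Tg(\sigma\epsilon_i,T_iu).
\]
By \eqref{eq:grad}, with $s=s^*+h_2$,
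\[
g(e,h)=(-2q,\,1-q^2)^T,\qquad q=\frac{\max(-Ms,\min(e-h_1,Ms))}{s}.
\]
As $s^*/2\le s\le3s^*/2$, the function $g(e,\cdot)$ is bounded and Lipschitz,
uniformly in $e$.

The vector $g(\sigma\epsilon,0)=(-\CH'(\zeta),Z)^T$ has a first coordinate odd in
$\zeta$ and a second coordinate even in $\zeta$. By {\bf(N1)} and $\E[Z]=0$, it
is centered with covariance $\diag(m,\E[Z^2])$. So $W_n$ is a sum of independent
centered vectors bounded by $O(\max_i\|T_i\|)=o(1)$, and its covariance tends to
$\Gamma$ by \eqref{eq:T}. Lindeberg's theorem gives $W_n\cvd\CN_{p+2}(0,\Gamma)$.

By {\bf(N0)}, $g(\sigma\epsilon,\cdot)$ is almost surely differentiable at $0$,
with the bounded Jacobian
\[
\dot g(\sigma\epsilon)=\frac2{s^*}\,\one_{|\zeta|\le M}
\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}.
\]
The uniform Lipschitz bound and dominated convergence then show that
\[
\rho(\delta)=\E\sup_{0<\|h\|\le\delta}
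\frac{\|g(\sigma\epsilon,h)-g(\sigma\epsilon,0)-\dot g(\sigma\epsilon)h\|}{\|h\|}
\longrightarrow0\qquad(\delta\to0).
\]
With $H_n=\sum_iT_i^T\dot g(\sigma\epsilon_i)T_i$, it follows that
\[
\E\sup_{\|u\|\le R}\|\nabla G_n(u)-W_n-H_nu\|
\le R\,\rho\big(R\max_i\|T_i\|\big)\sum_i\|T_i\|^2\longrightarrow0 .
\]
By {\bf(N1)}, $\E[\dot g(\sigma\epsilon)]=2\diag(A_{s^*},D_{s^*})$, so
$\E[H_n]\to2J$ by \eqref{eq:T}. Each entry of $H_n$ has variance
$O(\sum_i\|T_i\|^4)=o(1)$. Hence $H_n\cvp2J$, and \eqref{eq:L} is proved.
\hfill$\blacksquare$

\end{document}
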